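# The width lost by optimal bottleneck strata for bounds on probabilities of causation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate strata narrow the bounds on probabilities of causation, and the information bottleneck has been proposed as a way to choose one set of strata for all such bounds. The available guarantee on the width lost is the square root of the discarded information, of order $K^{-1/d}$ for $K$ strata when the conditional distributions of the data span $d$ dimensions. The present paper shows that the worst-case loss of optimal bottleneck strata has the exact order $K^{-(d+2)/(d(d+1))}$, uniformly in the number of outcome values and without a positivity or density assumption. For a binary treatment and a binary outcome the order is $K^{-7/30}$, attained in populations where two strata lose nothing and the $K$ bottleneck strata give no narrowing at all. No other strictly convex measure of information has a better order, even if the measure is chosen with knowledge of $K$. The upper bound follows from an inequality between the width lost and the information that one more stratum would add. The paper also gives the exact order under a margin condition and an algorithm that reaches the order in polynomial time.

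## 1. Introduction

The probability of necessity and sufficiency (PNS) counts the units whose outcome is decided by the treatment, such as the patients who recover with a drug and fail to recover without it. No study observes a patient under both conditions, so data confine the PNS to an interval. Tian and Pearl [1] found the sharp interval for combined experimental and observational data, and Mueller, Li and Pearl [2] showed that averaging the interval over pre-treatment covariates can shorten it. With many covariates, the covariate values must first be grouped into strata.

Deja [3] proposed to form the strata with the information bottleneck [4], keeping as much information as possible about the design arm, the received treatment and the outcome. One set of such strata serves every Lipschitz bound, because the width lost is at most a constant times the square root of the discarded information [3, Theorem 1]. Györfi, Linder and Walk [5] gave a bound of the same form for the excess risk of prediction. The square root is optimal over all stratifiers, but the bound makes no use of the way in which the bottleneck chooses its strata. Two questions therefore remain. How much width do the optimal $K$ bottleneck strata lose? Would another measure of information lose less?

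Known rates leave a gap. For a relevance variable with $d+1$ values, Kartowsky and Tal [6] proved that the best $K$ strata discard information of order at most $K^{-2/d}$, an order that Tal [7] had shown to be unavoidable. The square root turns this rate into $K^{-1/d}$. Strata built for one given bound lose at most the order $K^{-2/d}$, by the polyhedral approximation of convex sets of Dudley [8] and of Bronshtein and Ivanov [9]. Painsky and Wornell [10] bounded the divergences of smooth, proper and convex losses by a multiple of the Kullback–Leibler divergence, but causal bounds have kinks. Lemaire, Montes and Pagès [11] obtained the order $K^{-2}$ for optimal quadratic quantizers and convex Lipschitz functions, for a fixed distribution on the line under regularity conditions.

Four theorems answer the two questions.

- The width lost is at most a constant times the $(d+1)$-th root of the information that one more stratum would add (Theorem 1).
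- Optimal bottleneck strata therefore lose at most the order $K^{-(d+2)/(d(d+1))}$, and less under a margin condition (Theorem 2).
- The Tian–Pearl bounds attain these orders (Theorem 3).
- Without a margin condition, every strictly convex measure of information, smooth or not, loses at least the same order (Theorem 4).

The proofs build on earlier ideas. Graf, Luschgy and Pagès [12, proof of Theorem 2] controlled the mass of small Euclidean balls under an optimal quantizer by adding a center, and bounded the gain from that center by removing another. Carlier, Delalande and Mérigot [13, Theorem 2.1] counted the Euclidean balls on which the gradient of a convex function varies strongly. Lemma 2 provides a counterpart of that count for the Hellinger distance, uniform over outcome sets and up to the boundary of the simplex. The parametrization by gradients in Lemma 2 and in the proof of Theorem 4 adapts a device of Dudley [8].

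## 2. Stratified bounds and measures of information

The setting is that of [3]. The covariates $C$ have finite support. Every unit is randomized to a forced-treatment arm or to a free-choice arm, and the augmented outcome $V$ lists the arm, the received treatment and an outcome with finitely many values. Write $q_c=P(V\mid C=c)$. A stratifier $T$ is a stochastic function of $C$, and $q_t=E[q_C\mid T=t]$.

Let $\Omega$ be the convex hull of the distributions $q_c$. The *dimension* of the population is the dimension of $\Omega$, assumed throughout to be at most $d$, with $d\ge1$. A binary treatment with a binary outcome allows $d=5$. Covariates that act through $d+1$ latent profiles, as in the simulations of [3], give dimension at most $d$ for every outcome set.

A bound functional consists of a convex lower bound $L(q)$ and a concave upper bound $U(q)$. The stratified bounds are $L_T=E\,L(q_T)$ and $U_T=E\,U(q_T)$. With the convex function $f=L-U$, the width lost is

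$$\Lambda(T)=(L_C-L_T)+(U_T-U_C)=E f(q_C)-E f(q_T).$$

The functional is *$\lambda$-Lipschitz* if $|f(q)-f(q')|\le\lambda\|q-q'\|_1$ on $\Omega$. Every functional covered by [3, Theorem 1] has this property. For treatment values $x,x'$ and outcome values $y,y'$, the Tian–Pearl PNS bounds are

$$L=[P(y_x)-P(y)]^+ + [P(y)-P(y_{x'})]^+,$$

$$U=\min\{P(y_x),\ P(y'_{x'}),\ P(x,y)+P(x',y'),\ P(y_x)-P(y_{x'})+P(x,y')+P(x',y)\},$$

with $\lambda=3$ under equal allocation to the three arms.

The population has *margin exponent* $\alpha\ge0$ with constant $b$ if, for all $u>0$,

$$P\big(f\text{ is not affine on }\{q\in\Omega:\|q-q_C\|_1\le u\}\big)\le b\,u^\alpha .$$

The condition limits the mass near ties between the terms of a bound, as in [14, 15]. Every population satisfies it with $\alpha=0$ and $b=1$. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$, $\alpha$ and $b$. Put

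$$\rho(d,\alpha)=\frac{(d+2)(1+\alpha)}{d\,(d+1+\alpha)},\qquad \rho(d)=\rho(d,0)=\frac{d+2}{d(d+1)} .$$

A *measure of information* is a finite, strictly convex function $\Phi$ of the distribution of $V$. A stratifier is *$\Phi$-optimal* if it maximizes $E\,\Phi(q_T)$ among the stratifiers with at most $K$ strata. This is clustering with a Bregman divergence [16], and $\Phi(q)=\|q\|_2^2$ gives $k$-means. The negative entropy gives the *optimal bottleneck strata*, which maximize $I(T;V)$ and are the target of the annealing in [3]. Their information is denoted by $I_K$.

With $D$ the Kullback–Leibler divergence, the discarded information is $I(C;V)-I(T;V)=E\,D(q_C\|q_T)$. For an event $F$ with mean $q_F=E[q_C\mid F]$ and any distribution $o$,

$$E[D(q_C\|o)\mid F]=E[D(q_C\|q_F)\mid F]+D(q_F\|o).\tag{1}$$

## 3. The width lost by bottleneck strata

### 3.1. Geometry of the conditional distributions

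Let $H(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$ be the Hellinger distance, and let $B(z,r)$ be the closed Hellinger ball in $\Omega$. The function $H^2$ is jointly convex, so the balls are convex. The standard comparisons are

$$\|p-q\|_1\le2H(p,q),\qquad H^2(p,q)\le D(p\|q),\qquad D(p\|q)\le(1+\sqrt\beta)^2H^2(p,q)\ \text{ if }p\le\beta q.\tag{2}$$

The last one follows from $D(p\|q)\le\sum_v(p_v-q_v)^2/q_v$. By the Minkowski–Radon inequality, a compact convex set $R$ of dimension at most $d$ with centroid $o$ satisfies

$$o-(R-o)/d\subset R.\tag{3}$$

If $R$ consists of distributions, (3) gives $p\le(d+1)\,o$ for every $p\in R$.

**Lemma 1 (Covering of a ball).** *For $0<\epsilon<1$, every ball $B(z,r)$ is covered by at most $(1+128/\epsilon^2)^d$ sets of Hellinger diameter at most $\epsilon r$.*

*Proof.* Let $R=B(z,r)$ and $\tau=\epsilon^2/64$. In the norm with unit ball $R-R$, the volume argument gives a $\tau$-net of $R$ with at most $(1+2/\tau)^d$ points. Every $p'\in R$ then equals $p+\tau(a-a')$ for a net point $p$ and some $a,a'\in R$. Put

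$$m=\frac{p+\tau a}{1+\tau}=\frac{p'+\tau a'}{1+\tau}.$$

Convexity gives $H^2(p,m)\le\tau H^2(p,a)\le4\tau r^2$, and likewise for $p'$. Hence $H(p,p')\le4\sqrt\tau\,r=\epsilon r/2$. ∎

A convex 1-Lipschitz function $f$ on $\Omega$ extends to the affine hull with both properties, through $\inf_{p\in\Omega}[f(p)+\|\cdot-p\|_1]$. Fix a subgradient $\zeta_p$ of the extension at every $p$, and define the gap

$$G(p,p')=f(p)-f(p')-\zeta_{p'}(p-p'),\qquad 0\le G(p,p')\le2\|p-p'\|_1 .$$

**Lemma 2 (Balls with a large gap).** *For every convex 1-Lipschitz $f$ and every $0<r\le2$ there is a probability measure $\nu$ on $\Omega$ such that*

$$\nu(B(p,4r))\gtrsim r^{d-2}\,[\,r^2+G(p,p')\,]\qquad\text{for all }p,p'\in\Omega\text{ with }H(p,p')\le r.$$

*Proof.* For $r>1/2$ the ball is $\Omega$ and $G\le4$, so any $\nu$ serves. Let $r\le1/2$. A smaller dimension gives a stronger statement, so assume that $\Omega$ has dimension $d$.

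Let $o$ be the centroid of $\Omega$, and drop the values $v$ with $o_v=0$, at which all of $\Omega$ vanishes. Put

$$\Psi(z)=D(z\|o),\qquad \sigma p=(1-r^2)p+r^2o,\qquad \tilde f(z)=(1-r^2)f(\sigma^{-1}z).$$

Then $\partial\tilde f(\sigma p)=\partial f(p)$ and $H(p,\sigma p)\le\sqrt2\,r$.

By Auerbach's lemma, the direction space of $\Omega$ has a basis $e_1,\dots,e_d$ with $\|e_i\|_1=1$ in which the coordinates of every vector $u$ are bounded by $\|u\|_1$. Identify a linear functional $\theta$ with $(\theta(e_i))_i\in\mathbb R^d$. Then $|\theta(u)|\le d\,|\theta|_\infty\|u\|_1$, and the subgradients of $f$ satisfy $|\zeta|_\infty\le1$.

Let $z(\theta)$ minimize $\Psi(z)+\tilde f(z)-\theta(z-o)$ over $\Omega$. The minimizer is unique and continuous in $\theta$. Let $\nu$ be the law of $z(\theta)$ when $\theta$ has a density proportional to $(1+|\theta|_\infty)^{-d-1}$. For $z\in\sigma\Omega$, take any $\theta_0\in\nabla\Psi(z)+\partial\tilde f(z)$ and define the convex set

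$$\Xi_z=\{\omega:\ |\omega|_\infty\le1,\ \ |\omega(a-z)|\le r^2/2\ \text{ for all }a\in B(z,r)\}.$$

*Step 1: $z(\theta_0+\omega)\in B(z,r)$ for $\omega\in\Xi_z$.* The objective at $a$ exceeds the objective at $z$ by at least $D(a\|z)-\omega(a-z)$. By (2), this difference is positive when $H(a,z)=r$. If the minimizer lay outside the ball, the segment from $z$ to the minimizer would contain such a point $a$, against the convexity of the objective.

*Step 2: the set $\theta_0+\Xi_z$ has probability $\gtrsim r^d$.* By (2), $\Xi_z$ contains the cube $|\omega|_\infty\le r/(4d)$. Let

$$A=\max_j\sum_v|e_j(v)|\sqrt{o_v/z_v},$$

attained at $j=i$. Since $z\ge r^2o$, we have $\sqrt{o_v/z_v}\le1/r$ and $A\le1/r$. The functional

$$\omega^*(u)=\frac r6\sum_v\operatorname{sgn}(e_i(v))\sqrt{o_v/z_v}\;u_v$$

has $|\omega^*|_\infty=rA/6\le1$. For $a\in B(z,r)$ and $\delta=\sqrt a-\sqrt z$, the identity $a_v-z_v=2\sqrt{z_v}\,\delta_v+\delta_v^2$ gives

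$$|\omega^*(a-z)|\le\frac r6\Big(2\sum_v\sqrt{o_v}\,|\delta_v|+\frac1r\sum_v\delta_v^2\Big)\le\frac{r^2}2 .$$

So $\Xi_z$ contains the convex hull of the cube and $\omega^*$, which has volume $\gtrsim r^d(1+A)$.

By (3), $|\log(z_v/o_v)|\le\log(d+1)+2\log(1+\sqrt{o_v/z_v})$. Jensen's inequality with the weights $|e_j(v)|$ then gives

$$|\nabla\Psi(z)|_\infty\le\log(d+1)+2\log(1+A).$$

The density on $\theta_0+\Xi_z$ is therefore $\gtrsim[1+\log(1+A)]^{-d-1}\gtrsim1/(1+A)$. Multiplying by the volume proves the step.

*Step 3: a large gap gives many disjoint sets.* Let $u=\sigma p-\sigma p'$, and let $z$ run over the segment from $\sigma p'$ to $\sigma p$. Both ends of the segment lie in $B(z,r)$, so $|\omega(u)|\le r^2$ on $\Xi_z$.

The numbers $\theta_0(u)$ obtained along the segment are the subgradients of the convex function $t\mapsto(\Psi+\tilde f)(\sigma p'+tu)$ at the points of $[0,1]$. They fill an interval of length at least

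$$(\zeta_p-\zeta_{p'})(u)\ge(1-r^2)\,G(p,p')\ge\tfrac34G(p,p').$$

Choose $1+\lfloor G(p,p')/(4r^2)\rfloor$ of these numbers with spacing $3r^2$. The corresponding sets $\theta_0+\Xi_z$ are disjoint. Each has probability $\gtrsim r^d$ by Step 2, and each is mapped into $B(z,r)\subset B(p,4r)$ by Step 1. ∎

With $f=0$, Lemma 2 shows that a set with pairwise distances above $8r$ has $\lesssim r^{-d}$ points. Among any $n\ge2$ points of $\Omega$, two are therefore at Hellinger distance $\lesssim n^{-1/d}$.

### 3.2. The information of one more stratum

The gain of a new center $o\in\Omega$ and the largest gain are

$$\gamma(T,o)=E\big[(D(q_C\|q_T)-D(q_C\|o))^+\big],\qquad\gamma(T)=\sup_{o\in\Omega}\gamma(T,o).$$

By (1), moving the units with a positive difference into a new stratum raises $I(T;V)$ by at least $\gamma(T,o)$.

**Theorem 1 (Width lost and the gain of one more stratum).** *In a population with margin exponent $\alpha$, every stratifier $T$ and every $\lambda$-Lipschitz bound functional satisfy*

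$$\Lambda(T)\lesssim\lambda\,\gamma(T)^{(1+\alpha)/(d+1+\alpha)} .$$

*In particular, optimal bottleneck strata satisfy $\Lambda(T)\lesssim\lambda\,(I_{K+1}-I_K)^{1/(d+1)}$ in every population.*

*Proof.* Take $\lambda=1$ and write $G=G(q_C,q_T)$. Since $E[q_C-q_T\mid T]=0$, we have $\Lambda(T)=E\,G$. For $r=2,1,\frac12,\dots$ let $F_r$ be the event $r/2<H(q_C,q_T)\le r$. The gap vanishes outside these events.

Put $\epsilon=(128(d+1))^{-1/2}$. For a covariate value $c_0$, consider the event

$$F=F_r\cap\{H(q_C,q_{c_0})\le\epsilon r\},\tag{4}$$

and let $o$ be the centroid of $B(q_{c_0},\epsilon r)$. On $F$, (2) and (3) give

$$D(q_C\|o)\le4(d+1)(2\epsilon r)^2=r^2/8,\qquad D(q_C\|q_T)>r^2/4 .$$

By (1), the mean $q_F$ does at least as well as $o$ on average over $F$. Whenever $P(F)>0$, therefore,

$$P(F)\,r^2/8\le\gamma(T,q_F)\le\gamma(T).$$

By Lemma 1, the event $F_r\cap\{q_C\in B(z,4r)\}$ is covered by a bounded number of events (4). Its probability is thus $\lesssim\gamma(T)/r^2$ for every $z\in\Omega$. Lemma 2 and Fubini's theorem give

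$$E[G;F_r]\lesssim r^{2-d}E[\nu(B(q_C,4r));F_r]=r^{2-d}\int P\big(F_r,\ q_C\in B(z,4r)\big)\,d\nu(z)\lesssim\gamma(T)\,r^{-d}.$$

A second bound serves the small scales. On $F_r$ we have $\|q_C-q_T\|_1\le2r$ and $G\le4r$. The mixture $q_T$ gives positive weight to $q_C$, so the segment from $q_C$ to $q_T$ continues beyond $q_T$ inside $\Omega$. Hence $G=0$ if $f$ is affine on the part of $\Omega$ within $\ell_1$-distance $3r$ of $q_C$. The margin condition gives $E[G;F_r]\lesssim r^{1+\alpha}$.

Consequently $\Lambda(T)\lesssim\sum_r\min\{r^{1+\alpha},\gamma(T)r^{-d}\}$. The sum consists of two geometric series that meet at $r^{d+1+\alpha}=\gamma(T)$, which gives the first statement. The second follows from $\gamma(T)\le I_{K+1}-I_K$. ∎

### 3.3. The rate in the number of strata

An *exchange step* at $o$ first merges two strata if all $K$ strata are in use. It then moves every unit outside the merged strata with $D(q_C\|o)<D(q_C\|q_T)$ into a new stratum. The choice of two light, close strata in the next proof follows [6, 12].

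**Lemma 3 (Exchange step).** *Let $K\ge8$. For every $T$ with at most $K$ strata and every $o\in\Omega$, some exchange step at $o$ raises $I(T;V)$ by at least $\gamma(T,o)/2-\delta_K$, where $\delta_K\lesssim K^{-1-2/d}$.*

*Proof.* If a stratum is unused, the step gains at least $\gamma(T,o)$. Otherwise at least $K/2$ strata have probability at most $2/K$. The remark after Lemma 2, applied twice, gives two disjoint pairs of such strata, each pair at Hellinger distance $\lesssim K^{-1/d}$.

One of the two pairs contributes at most half of the expectation $\gamma(T,o)$. Merge that pair and represent it by the midpoint $m$ of its two distributions. By (1) and (2) with $\beta=2$, the expected divergence rises by the sum of $P(t)D(q_t\|m)$ over the pair, which is $\lesssim K^{-1-2/d}$. The move to $o$ lowers the expected divergence by at least $\gamma(T,o)/2$. Replacing all representatives by the new stratum means cannot raise it, by (1). ∎

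**Theorem 2 (Rate of optimal bottleneck strata).** *For every $K\ge1$, every population with margin exponent $\alpha$ and every $\lambda$-Lipschitz bound functional, optimal bottleneck strata satisfy*

$$\Lambda(T)\lesssim\lambda\,K^{-\rho(d,\alpha)} .$$

*Proof.* For $K<8$ the bound $\Lambda(T)\le2\lambda$ suffices. For $K\ge8$, no exchange step improves an optimal stratifier, so Lemma 3 gives $\gamma(T)\lesssim K^{-1-2/d}$. Theorem 1 completes the proof. ∎

The gain over $K^{-1/d}$ has a simple source. A loss of order $K^{-1/d}$ needs a constant share of the population within a distance of order $K^{-1/d}$ of a kink. Such a concentration makes a new center near the kink valuable, and an optimal stratifier leaves no valuable center unused.

## 4. Populations that attain the rate

### 4.1. Two families and forced strata

The treatment is now binary and the three arms have equal probabilities. Let $Q=[-\frac12,\frac12]^d$. Each of the following families is an injective affine map $\xi\mapsto q(\xi)$ from $(-1,1)^d$ to compatible distributions of $V$.

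*The binary family*, for $d\le5$, lies near the margins

$$P(x,y)=P(x',y)=0.2,\quad P(x,y')=P(x',y')=0.3,\quad P(y_x)=0.4,\quad P(y_{x'})=0.3 .$$

The compatibility conditions $P(x,y)\le P(y_x)\le1-P(x,y')$ and their counterparts for $x'$ hold strictly. The four upper terms are $0.4$, $0.7$, $0.5$ and $0.6$. In a five-dimensional neighborhood, therefore,

$$U=P(y_x),\qquad L=[P(y_x)-P(y)]^++P(y)-P(y_{x'}).$$

Choose the map into this neighborhood so that $P(y_x)-P(y)$ is a positive multiple of $\xi_1$.

*The dichotomized family* exists for every $d$. For an integer $J$, the outcome takes a null value and the values $(0,j)$ and $(i,\pm,j)$, with $1\le i\le d$ and $1\le j\le J$. Both potential outcomes are null with probability $1/2$, and

$$P(Y_x=(i,\pm,j))=\frac{1\pm\xi_i}{4dJ},\qquad P(Y_{x'}=(0,j))=\frac1{2J}.$$

The free choice is an independent fair coin. Given $a\in[-1,1]^d$ and $a_0\in[-d,d]$, let the event $y$ comprise a fraction $(1\pm a_i)/2$ of the values $(i,\pm,\cdot)$ and a fraction $(1+a_0/d)/2$ of the values $(0,\cdot)$. The probabilities $P(y_x)$ and $P(y_{x'})$ are at most $1/2$ and have the average $P(y)$, so

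$$U=P(y_x),\qquad L=[P(y_x)-P(y_{x'})]^+=\frac{(a\cdot\xi-a_0)^+}{4d}.\tag{5}$$

Rounding the fractions to multiples of $1/J$ affects only the last equality, by at most $1/J$.

In both families the PNS bounds are affine on each side of one hyperplane, so two strata lose no width.

A population is given by finitely many points $\xi\in Q$ with weights $w_\xi$ proportional to their probabilities. A measure of information becomes a strictly convex function $\Phi$ on $(-1,1)^d$. Let $\mathcal G$ be the set of functions $g=\Phi-\ell\ge0$, where the affine function $\ell$ supports $\Phi$ at a point of $Q$. Call $g$ *tangent* at that point. If $g_t$ is tangent at the mean of stratum $t$, then $E\,\Phi(q_C)-E\,\Phi(q_T)$ is proportional to the *cost* $\sum_{\xi,t}w_\xi P(t\mid\xi)g_t(\xi)$.

**Lemma 4 (Forced strata).** *Let the points be divided into $K$ sites of one or two points, and let $\eta>0$. Suppose that*

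1. *for every $g\in\mathcal G$, at most one site contains a point with $w_\xi g(\xi)<\eta$;*
2. *every site has an own cost $\min_{g\in\mathcal G}\sum_{\xi\in\mathrm{site}}w_\xi g(\xi)$ below $\eta$.*

*Then the partition into sites is the only $\Phi$-optimal stratifier, up to labels.*

*Proof.* The partition into sites has the sum of the own costs as its cost. The cost of an optimal stratifier with functions $g_t$ is at least $\sum_\xi w_\xi\min_tg_t(\xi)$. Say that $g_t$ serves a site if $w_\xi g_t(\xi)<\eta$ at a point of the site, and compare the contribution of each site to this sum with its own cost.

- An unserved site contributes at least $\eta$ per point. A single point has own cost zero, so every unserved site exceeds its own cost by at least $\eta$.
- A site served once contributes at least its own cost, because either all its points use the serving function or one point contributes at least $\eta$.
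- A site served more than once falls short of its own cost by less than $\eta$.

There are at most $K$ functions, each serving at most one site. The unserved sites are therefore at least as many as the sites served more than once. Optimality then forces every site to be served exactly once and to contribute its own cost. At every point the serving function is then the unique minimizer, and optimality assigns the point to that stratum with probability one. ∎

### 4.2. The bottleneck

**Theorem 3 (The rate is attained).** *For every $d\ge1$ and $\alpha\ge0$ there is a constant $b$ with the following property. For all large $K$, some population of dimension at most $d$ has margin exponent $\alpha$ with constant $b$ for the Tian–Pearl PNS bounds, and in this population*

1. *two strata give the bounds of the full covariates;*
2. *the optimal $K$ bottleneck strata give the bounds without covariates and lose a width $\gtrsim K^{-\rho(d,\alpha)}$.*

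*The outcome is binary for $d\le5$ and dichotomized for $d>5$. The same statements hold for optimal $k$-means on the distributions $q_c$.*

*Proof.* Use the binary family for $d\le5$. Otherwise use the dichotomized family with $J=2$, $a=(1,0,\dots,0)$ and $a_0=0$. Then $U$ is affine, and $L$ is an affine function plus a positive multiple of $\xi_1^+$. For the negative entropy and for the squared norm, $\Phi$ is smooth with a positive definite Hessian on $Q$. The function tangent at $\xi'$ thus satisfies $g(\xi)\asymp|\xi-\xi'|^2$ on $Q$.

Let $M=\lceil K^{(d+2)/(d(d+1+\alpha))}\rceil$ and $h=1/M$, so that $h^{d+1+\alpha}\asymp K^{-1-2/d}$. Since $(d+2)(d-1)<d(d+1)$, we have $M^{d-1}\le K/2$ for large $K$. For a constant $\epsilon\le1/8$, take the following $K$ sites.

- There are $M^{d-1}$ pairs $(\pm\epsilon h,u)$, with $u$ on a grid of spacing $h$ in $[-\frac12,\frac12]^{d-1}$. Each of their points has weight $h^{d-1+\alpha}$.
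- There are $K-M^{d-1}$ single points with $\xi_1\ge1/4$ and pairwise distances $\gtrsim K^{-1/d}$. Each has weight $1/K$.

The total weight lies between $1/2$ and $3$.

Put $\eta=\delta K^{-1-2/d}$. If $w_\xi g(\xi)<\eta$, the distance from $\xi$ to the point of tangency is $\lesssim\sqrt\delta\,h$ for a point of a pair and $\lesssim\sqrt\delta\,K^{-1/d}$ for a single point. The first condition of Lemma 4 therefore holds for a small constant $\delta$, whatever the value of $\epsilon$. The own cost of a pair is $\lesssim\epsilon^2h^{d+1+\alpha}$, which is below $\eta$ for a small constant $\epsilon$. Hence the optimal strata are the sites.

All site means lie in the half-space $\xi_1\ge0$, where $L$ and $U$ are affine. The stratified bounds thus equal the bounds without covariates, and

$$\Lambda(T)\asymp M^{d-1}h^{d-1+\alpha}\,\epsilon h\asymp K^{-\rho(d,\alpha)} .$$

Finally, $P(|\xi_1|\le u)$ vanishes for $u<\epsilon h$ and is at most $4h^\alpha\le4(u/\epsilon)^\alpha$ for $\epsilon h\le u<1/4$. Distances in $\xi$ and in $q$ are comparable, so the margin condition holds with a constant independent of $K$. ∎

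A similar population shows that Theorem 2 fails for strata whose discarded information is optimal only up to a constant factor. Take $2K$ single points as above and one pair $(\pm K^{-1/d}/8,0,\dots,0)$ with weights 1. Any $K$ strata discard information $\gtrsim K^{-2/d}$, since at least $K$ single points lie at distance $\gtrsim K^{-1/d}$ from every stratum mean. Keeping the pair together and grouping the single points by at most $K-1$ equal cubes attains this order, and loses a width of order $K^{-1/d}$.

### 4.3. Other measures of information

A general $\Phi$ need not resemble a quadratic function at the scale of the strata, so regular grids no longer serve. The next lemma, proved in Appendix A, replaces them by cells adapted to $\Phi$. For a convex body $R$ with centroid $\xi_R$, write $R[t]=\xi_R+t(R-\xi_R)$. Put $\tau=2^{-d-7}$, and call $R[\tau]$ the *core* of $R$.

**Lemma 5 (Adapted cells).** *Let $R\subset Q$ be a convex body and $n\ge1$. There are $\eta>0$, a division of $R$ into $N\in(n,2n]$ convex bodies $R_i$ with volume shares $m_i$, and functions $g_i\in\mathcal G$ such that*

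*(a) $m_ig_i\le2^{d+3}t\,\eta$ on $R_i[t]$ for $t\le1/2$, and in particular $m_ig_i\le\eta/16$ on the core of $R_i$;*

*(b) $m_ig(\xi)+m_kg(\xi')\ge3\eta/4$ for all $g\in\mathcal G$, all $i\ne k$ and all $\xi,\xi'$ in the cores of $R_i$ and $R_k$.*

**Theorem 4 (No measure of information has a better rate).** *For every $d\ge1$ and $K\ge1$ there is a finite outcome set with the following property. For every measure of information $\Phi$ there are a population of dimension at most $d$ and a dichotomization of the outcome for which two strata lose no width of the Tian–Pearl PNS bounds, while every $\Phi$-optimal stratifier has*

$$\Lambda(T)\gtrsim K^{-\rho(d)} .$$

*The constant depends only on $d$.*

*Proof.* Use the dichotomized family, with $J$ fixed at the end. Let $M=\lceil A_0K^{1/(d+1)}\rceil$, where $A_0$ is a large constant that depends only on $d$. The hidden constants in Steps 1 and 2 do not depend on $A_0$.

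*Step 1: two levels of cells.* Apply Lemma 5 to $Q$ with $n=K$, obtaining $\eta$, $R_i$, $m_i$ and $g_i$. Apply it again to the core of every $R_i$ with $n=M$, obtaining $\eta_i$, $R_{ik}$, $m_{ik}$ and $g_{ik}$. The two levels satisfy

$$\eta_i\lesssim(\eta/m_i)\,M^{-1-2/d}.\tag{6}$$

To see this, put the origin at the centroid of $R_i$. The symmetric body $R_i\cap(-R_i)$ contains $R_i/d$ by (3). By John's theorem, it lies between the balls of radii $1$ and $\sqrt d$ in suitable linear coordinates. In these coordinates $R_i[1/2]$ contains the $1/4$-neighborhood of the core. By (a), the convex function $\psi=m_ig_i/\eta$ lies between $0$ and $2^{d+2}$ on $R_i[1/2]$, so its subgradients on the core have norm at most $2^{d+4}$.

More than $\max\{1,M/2\}$ of the cells $R_{ik}$ have $m_{ik}\le2/M$. Attach to each of them the vector $\xi+\zeta$, where $\xi$ is its centroid and $\zeta\in\partial\psi(\xi)$. These vectors lie in a bounded set, so two of them are at distance $\lesssim M^{-1/d}$. For these two,

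$$\psi(\xi)-\psi(\xi')-\zeta'\cdot(\xi-\xi')\le(\zeta-\zeta')\cdot(\xi-\xi')\le\tfrac14|\xi+\zeta-\xi'-\zeta'|^2\lesssim M^{-2/d}.$$

Some $g\in\mathcal G$ tangent at $\xi'$ therefore has $g(\xi)\lesssim(\eta/m_i)M^{-2/d}$. Property (b) at the second level gives (6).

*Step 2: weighted pairs and a hyperplane.* Define

$$w_{ik}=m_{ik}\,\eta/\eta_i\gtrsim m_im_{ik}M^{1+2/d}.$$

Call $R_{ik}$ *large* if $m_i\ge1/(4K)$ and $m_{ik}\ge1/(4M)$. The two levels have at most $2K$ and $2M$ cells, so the products $m_im_{ik}$ of the large cells sum to at least $1/4$. For $A_0$ large enough, every large cell has

$$w_{ik}\ge8m_i\ge2/K.\tag{7}$$

The core of a large cell has volume $\tau^{2d}m_im_{ik}\gtrsim1/(KM)$ in the original coordinates. Every such core therefore contains a pair of points at a common distance $h\asymp(KM)^{-1/d}$. Choose one pair in each.

Draw $a$ uniformly from the unit sphere and, independently, $a_0$ uniformly from $[-d,d]$. Say that a pair $\xi,\xi'$ is *cut* if $|a\cdot(\xi-\xi')|\ge h/2$ and $a_0$ lies in the middle third between $a\cdot\xi$ and $a\cdot\xi'$. Each pair is cut with probability $\gtrsim h$. The expected sum of $w_{ik}$ over the cut pairs is thus

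$$\gtrsim h\,M^{1+2/d}\asymp(M^{d+1}/K)^{1/d}\ge A_0 .$$

Fix $A_0$ so that the expectation is at least 1, and fix $(a,a_0)$ for which the sum is at least 1.

*Step 3: the population.* If a cut pair has $w_{ik}\ge1$, keep that pair alone and give its points weight 1. Otherwise keep cut pairs, with weight $w_{ik}$ at both points, until the sum of the $w_{ik}$ first reaches 1. That sum is below 2, so by (7) the number $n$ of kept pairs is at most $K$. Add the centroids of $K-n$ cells $R_i$ that contain no kept pair, with weights $m_i$. Enough such cells exist, because the first level has more than $K$ cells. The result has $K$ sites and total weight at most 5.

Any two points of different sites satisfy $w_\xi g(\xi)+w_{\xi'}g(\xi')\ge3\eta/4$ for all $g\in\mathcal G$. For points in different cells $R_i$, this is (b) at the first level, since every point in $R_i$ lies in its core and has weight at least $m_i$. For points in the same cell $R_i$, it is (b) at the second level multiplied by $\eta/\eta_i$. By (a), a pair has an own cost of at most $2w_{ik}\eta_i/(16m_{ik})=\eta/8$. Lemma 4 applies with $\eta/4$ in place of $\eta$, and the $\Phi$-optimal strata are the sites.

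*Step 4: the loss.* At the two points of a cut pair, $a\cdot\xi-a_0$ has opposite signs and absolute values of at least $h/6$. Merging two such points of weight $w$ lowers the weighted sum of $(a\cdot\xi-a_0)^+$ by at least $wh/6$. By (5) and the bound on the rounding,

$$\Lambda(T)\ge\frac{h}{120\,d}-\frac2J .$$

The number $h\asymp K^{-\rho(d)}$ depends only on $d$ and $K$, so $J=\lceil480\,d/h\rceil$ completes the proof. ∎

The constant of Theorem 2 does not depend on the outcome set. Theorems 2 and 4 therefore show that, over all finite outcome sets, Shannon's information has the smallest worst-case loss among measures of information, up to a factor that depends only on $d$.

## 5. Algorithm

The rate does not require a global optimum. The proof of Theorem 1 uses only the centers $q_F$ of the events (4). For a hard stratifier of $n$ covariate values, at most $n$ of the events $F_r$ are nonempty, so there are at most $n^2$ such centers. The *exchange algorithm* starts from any hard stratifier with at most $K$ strata, for example the result of annealing. It evaluates all exchange steps at these centers and makes the best one, for as long as that step raises $I(T;V)$ by more than $K^{-1-2/d}$.

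**Proposition 1 (The rate in polynomial time).** *For $K\ge8$ the exchange algorithm stops after at most $K^{1+2/d}\log(d+1)$ steps, each of which compares at most $n^2K^2$ partitions. Its output keeps at least the information of its input and satisfies the bound of Theorem 2.*

*Proof.* With $o$ the centroid of $\Omega$, (1) and (3) give $I(T;V)\le I(C;V)\le E\,D(q_C\|o)\le\log(d+1)$, which bounds the number of steps. At termination, Lemma 3 gives $\gamma(T,q_F)\lesssim K^{-1-2/d}$ for every nonempty event (4). The proof of Theorem 1 then gives the rate. ∎

## 6. Discussion

### 6.1. Reading of the results

Table 1 compares the exponents. The exact exponent of the bottleneck is strictly better than the square-root guarantee in every dimension. It is strictly worse than the exponent $2/d$ that strata built for a single functional always reach. The bottleneck reaches $2/d$ in the worst case exactly when the margin exponent is at least 1.

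**Table 1.** Exponents $e$ in a width lost of order $K^{-e}$.

| | General $d$ | $d=1$ | $d=2$ | $d=3$ | $d=5$ |
|---|---|---|---|---|---|
| Square root of the discarded information | $1/d$ | $1$ | $1/2$ | $1/3$ | $1/5$ |
| Bottleneck, exact worst case | $\frac{d+2}{d(d+1)}$ | $3/2$ | $2/3$ | $5/12$ | $7/30$ |
| Bottleneck, exact with $\alpha=1$ | $2/d$ | $2$ | $1$ | $2/3$ | $2/5$ |

Deja [3] observed in simulations that Euclidean clustering and the bottleneck give nearly equal widths, and listed the choice of the number of strata as open. Theorem 4 complements the observation, since no change of the Bregman divergence improves the worst-case order. Theorem 1 bears on the number of strata at the population level. One small increment $I_{K+1}-I_K$ already implies a small loss for every Lipschitz functional.

Theorems 1 and 2 use only a finite joint distribution and a convex Lipschitz function, so they also apply to channel quantization. For a channel with $d+1$ inputs, the $K$-level quantizer that maximizes mutual information raises the Bayes risk of every decision problem with losses in $[0,1]$ by $\lesssim K^{-\rho(d)}$. The construction of Theorem 3, placed at a tie between the two most probable inputs, attains this order for the error probability.

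### 6.2. Limitations

The results concern orders of magnitude in the population. The constants grow quickly with $d$ and give no useful number for three or four strata. The estimation of $q_c$ and the coverage of intervals are not studied, and the algorithm has not been tested in simulations.

The populations of the lower bounds depend on $K$, so a fixed population can do better. Theorem 4 concerns rules that maximize a measure of information fixed before the population, and its dichotomization depends on that measure. When only one known functional matters, strata built for that functional, such as those of [3, Proposition 3], escape the lower bound.

## 7. Conclusions

In populations of dimension $d$, the optimal $K$ bottleneck strata lose a width of exact worst-case order $K^{-(d+2)/(d(d+1))}$. The loss is controlled by the information that one more stratum would add, and exchange steps reach the order in polynomial time. The bottleneck can miss the whole narrowing that two strata provide, but no other measure of information has a better worst-case order.

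## Appendix A. Cells adapted to a measure of information

*Proof of Lemma 5.* Let $\mu$ be the uniform distribution on $R$, and put

$$Z_j=\min_{g_1,\dots,g_j\in\mathcal G}\int\min_ig_i\,d\mu,\qquad\Delta_j=Z_j-Z_{j+1}.$$

The minimum exists because $\mathcal G$ is compact under uniform convergence on $Q$. An optimal $j$-tuple satisfies

$$\int(\min_ig_i-g)^+d\mu\le\Delta_j\qquad\text{for all }g\in\mathcal G.\tag{8}$$

By strict convexity every $g_i$ vanishes at only one point, so (8) gives $\Delta_j>0$.

Sum (8), for $j=n$, over the members $g$ of an optimal $(2n+1)$-tuple. The result is

$$\Delta_{2n}\le Z_n-Z_{2n+1}\le(2n+1)\Delta_n<4^n\Delta_n .$$

Hence some $N\in(n,2n]$ has $\Delta_N\le4\Delta_{N-1}$. Put $\eta=\Delta_{N-1}$, take an optimal $N$-tuple, and let $R_i$ be the part of $R$ where $g_i$ is smallest.

Differences of functions in $\mathcal G$ are affine, so the cells are convex. Since $\eta>0$, the functions $g_i$ are distinct and the cells have positive volumes and null overlaps. Let $\xi_i$ be the centroid of $R_i$. Replacing $g_i$ by $g$ on $R_i$ changes the integral by $m_i[g(\xi_i)-g_i(\xi_i)]$, so optimality gives $g_i(\xi_i)=0$. Replacing both $g_i$ and $g_k$ by $g$ leaves $N-1$ functions, so

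$$m_ig(\xi_i)+m_kg(\xi_k)\ge\eta.\tag{9}$$

For (a), let $\xi=(\xi_i+u)/2$ with $u\in R_i$, and let $g$ be tangent at $\xi$. The body $(R_i+u)/2\subset R_i$ has centroid $\xi$ and measure $2^{-d}m_i$. Integrating the affine function $g_i-g$ over this body and using (8) gives

$$2^{-d}m_ig_i(\xi)\le\Delta_N\le4\eta .$$

This is (a) for $t=1/2$. Convexity and $g_i(\xi_i)=0$ give (a) for smaller $t$.

For (b), write a point of the core of $R_i$ as $\xi=(1-2\tau)\xi_i+2\tau u$ with $u\in R_i[1/2]$. For $g\in\mathcal G$ the function $g-g_i$ is affine, and $g(u)\ge0$. With (a),

$$m_ig(\xi)\ge m_i(g-g_i)(\xi)\ge(1-2\tau)\,m_ig(\xi_i)-2\tau\,m_ig_i(u)\ge(1-2\tau)\,m_ig(\xi_i)-\eta/16 .$$

Adding the same inequality for $k$ and using (9) gives the lower bound $(1-2\tau)\eta-\eta/8\ge3\eta/4$. ∎
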